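\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\afix}{\alpha_{\mathrm{fix}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{A Sharp Threshold for Spurious Local Optima in Output Feedback Stabilization with Applications to Bilinear Matrix Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly when the dimensions of an output feedback problem rule out non-global local minimizers of the closed-loop spectral abscissa. Consider a plant with $n$ states, $m$ independent inputs and $p$ independent outputs, and controllers of order $q\ge 0$. If $m+p+q>n$, then, for every such plant, all local minimizers are global and the global infimum can be approached within every connected component of every strict sublevel set. If $m+p+q\le n$, then, apart from one case with a single scalar gain, there is a plant that can be stabilized with order $q$ but has an unstable local minimizer. For static feedback this happens on an open set of plants. The threshold for local optimization is therefore Kimura's condition $m+p>n$, although the much weaker condition $mp>n$ suffices for generic pole placement: $n^2/4$ free gains can still have a strict local minimizer. We apply these results to the bilinear matrix inequality formulation of the problem and to the penalty-based Gauss-Newton algorithm.
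\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Statement of the problem.}
Let $\dot x=Ax+Bu$, $y=Cx$ be a plant with $A\in\R^{n\times n}$, $B\in\R^{n\times m}$ of rank $m\ge1$, and $C\in\R^{p\times n}$ of rank $p\ge1$. A controller of order $q$ is a matrix $F\in\R^{(m+q)\times(p+q)}$. We study the spectral abscissa problem
\begin{equation}\label{eq:prob}
\min_F\ \alpha(F):=\max\{\re\mu \mid \mu\in\operatorname{spec}A_F\},\qquad
A_F:=\begin{bmatrix}A&0\\0&0\end{bmatrix}+\begin{bmatrix}B&0\\0&I_q\end{bmatrix}F\begin{bmatrix}C&0\\0&I_q\end{bmatrix}.
\end{equation}
The controller is stabilizing if $\alpha(F)<0$. The case $q=0$ is static output feedback, where $A_F=A+BFC$.

Deciding whether a stabilizing static gain exists is NP-hard \cite{Lofberg,BarkaiShames}. In practice, \eqref{eq:prob} is treated by local methods, either directly \cite{BLO02,BHLO06} or after lifting it to a bilinear matrix inequality (BMI) \cite{TGMD12}. We ask how many inputs, outputs and controller states are needed to ensure that a local solution is a global one.

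\paragraph{Local methods and their traps.}
Our starting point is the exact penalty Gauss-Newton (GN) algorithm of Mezghani, Tran-Dinh, Necoara and Papavasiliou \cite{MTNP}. Their analysis guarantees stationarity. To leave unwanted stationary points they suggest a run-and-inspect procedure \cite{CSY19}, for which they give no guarantee. One of their applications is the BMI form of \eqref{eq:prob}, on a plant with five states and twenty gains. One may expect such an excess of gains over poles to remove all traps. We show that this instance has no non-global local minimizers, but that the number of gains is not the reason.

Positive results of this kind are known for the quadratic cost, under state feedback \cite{FGKM18} and under full-order dynamic feedback \cite{ZhengTang}. For static or structured output feedback, the stabilizing set can be disconnected and local minima can occur \cite{FengLavaei,FatPol}. Local minimizers of the abscissa at multiple eigenvalues were studied in \cite{BLO01,BHLO06}, and polynomial families with one affine constraint were solved in \cite{BGMO12}. To our knowledge, the dimensions at which non-global local minimizers of \eqref{eq:prob} appear have not been determined.

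\paragraph{The pole placement problem.}
The corresponding existence question has two classical answers. Kimura \cite{Kimura} and Davison and Wang \cite{DavisonWang} showed that almost any spectrum can be assigned by static feedback when $m+p>n$. This is usually called Kimura's condition. Wang \cite{Wang92} later proved that, for a generic real plant, every real monic polynomial of degree $n$ is a closed-loop characteristic polynomial as soon as $mp>n$. This can fail at $mp=n$ \cite{EG02}. For existence, the number $mp$ of gains is thus the relevant quantity. For local optimization, we prove that it is $m+p$.

\paragraph{Contributions.}
We prove the following results.
\begin{itemize}
\item[(i)] If $m+p+q>n$, every local minimizer of \eqref{eq:prob} is global (Theorem~\ref{thm:local}). Moreover, every connected component of every strict sublevel set has the global infimum (Theorem~\ref{thm:global}). No genericity, controllability or observability assumption is made on the plant or on the controller.

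\item[(ii)] If $m+p+q\le n$ and $(n,m,p,q)\neq(2,1,1,0)$, we construct a plant that has both a stabilizing controller of order $q$ and an unstable local minimizer (Theorem~\ref{thm:trap}). If $q=0$ or $m=p$, the same holds on an open set of plants. Together with (i), this settles every quadruple $(n,m,p,q)$ (Theorem~\ref{thm:iff}).

\item[(iii)] We transfer both results to the penalized BMI problem. If $m+p+q>n$, all its local minimizers are global. For static feedback with $n\ge\max\{3,m+p\}$, the GN algorithm can be confined to unstable gains, even when it is combined with inspection steps of a prescribed radius (Theorems~\ref{thm:bmi} and~\ref{thm:gn}).
\end{itemize}

The main difficulty is (ii). When $n=m+p$ and $q=0$, the characteristic polynomial at our minimizer is constant to first order along $(m-1)(p-1)$ independent directions. All of them must be blocked at second order. We achieve this by designing a plant for which the relevant Hessian is the integral of a squared modulus over the unit circle.

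\paragraph{Content.}
Section~\ref{sec:theory} establishes the threshold. Section~\ref{sec:bmi} treats the BMI formulation and gives an explicit plant with integer entries. The appendix proves a generating function identity used in the construction.

\section{The Threshold for Spurious Local Minimizers}\label{sec:theory}

We first describe the problem without coordinates. We then give the local and the global analysis for $m+p+q>n$, followed by the construction for $m+p+q\le n$.

\subsection{Geometric formulation}

A \emph{system} $(X,A,U,V)$ consists of a finite-dimensional real space $X$, a linear map $A$ on $X$, and subspaces $U\subseteq X$ and $V\subseteq X^*$. We write vectors as columns and functionals as rows. The closed-loop maps form the affine space $A+\cL$, where
\[
\cL:=\operatorname{span}\{uv \mid u\in U,\ v\in V\}.
\]
Equivalently, $\cL$ consists of the maps that take values in $U$ and vanish on the common kernel of $V$. We call $\dim U+\dim V-\dim X$ the \emph{surplus} of the system. The matrices $A_F$ in \eqref{eq:prob} are the closed-loop maps of a system with surplus $m+p+q-n$.

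An uncontrollable or unobservable eigenvalue is called a \emph{fixed mode}. All closed-loop maps have the same fixed modes, and the system is \emph{minimal} if there are none. Let $\afix$ be the largest real part of a fixed mode, with $\afix:=-\infty$ for a minimal system. Then $\alpha(F)\ge\afix$ for all $F$.

\begin{lemma}\label{lem:flag}
Suppose that the surplus is positive. Then the characteristic polynomial of $A$ has a monic irreducible real factor $\pi$ with the following property: for every real polynomial $\nu$ with $\deg\nu<\deg\pi$, there are $u\in U$ and $v\in V$ such that $v(sI-A)^{-1}u=\nu(s)/\pi(s)$.
\end{lemma}

\begin{proof}
Take a maximal chain $0=X_0\subset\dots\subset X_r=X$ of invariant subspaces. Each quotient $X_j/X_{j-1}$ is irreducible and has dimension one or two. Let $U_j$ be the image of $U\cap X_j$ in this quotient. Let $V_j$ consist of the functionals induced on it by those $v\in V$ that vanish on $X_{j-1}$. Then $\sum_j\dim U_j=\dim U$ and $\sum_j\dim V_j=\dim V$, so some quotient has positive surplus. Let $\pi$ be its characteristic polynomial.

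One of $U_j,V_j$ is then the whole space, and the other is non-zero. Fix a non-zero element of the latter. By irreducibility, the transfer function depends injectively on the element of the former, so it ranges over all fractions $\nu/\pi$. Lifting the two elements to $U\cap X_j$ and to a functional in $V$ vanishing on $X_{j-1}$ preserves the transfer function.
\end{proof}

\subsection{Local analysis above the threshold}

Factor the characteristic polynomial of $A$ as $\chi_1\chi_2$, with $\chi_1,\chi_2$ real, monic and coprime, and $\deg\chi_1\ge1$. Let $X=X_1\oplus X_2$ and $A=A_1\oplus A_2$ be the associated decomposition. The \emph{$\chi_1$-part} of the system is $(X_1,A_1,U_1,V_1)$, where $U_1$ is the projection of $U$ to $X_1$ and $V_1$ is the restriction of $V$ to $X_1$. The next lemma transfers surplus from the whole system to this part.

\begin{lemma}\label{lem:transfer}
Suppose that the surplus is positive and that no root of $\chi_1$ is a fixed mode. Then the following hold.
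\begin{itemize}
\item[$\mathrm{(a)}$] There are arbitrarily small $E\in\cL$ such that the $\chi_1$-part of $A+E$ has positive surplus and $A+E=T(A_1\oplus A_2')T^{-1}$, with $T$ arbitrarily close to $I$ and $A_2'$ arbitrarily close to $A_2$.
\item[$\mathrm{(b)}$] There are arbitrarily small $E\in\cL$ that move one real root or one conjugate pair of $\chi_1$ strictly to the left and keep its other roots, counted with multiplicity, in place.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose that $\dim U_1+\dim V_1\le\dim X_1$. The spaces $U\cap X_2$ and $\{v\in V\mid v|_{X_1}=0\}$ have dimensions $\dim U-\dim U_1$ and $\dim V-\dim V_1$. Hence they define a system on $X_2$ with positive surplus. Let $\pi$ be the factor of $\chi_2$ given by Lemma~\ref{lem:flag}.

Since $A_1$ has no fixed mode, $U_1\ne0$, and so $V_1\ne X_1^*$. It follows that $V_1A_1\not\subseteq V_1$, for otherwise the common kernel of $V_1$ would be a non-zero unobservable subspace. Consequently $V_1$ is not invariant under all the maps $\nu(A_1)\pi(A_1)^{-1}$ with $\deg\nu<\deg\pi$. Indeed, invariance under $\pi(A_1)^{-1}$ implies invariance under $\pi(A_1)$. If $\deg\pi=1$ this gives invariance under $A_1$. If $\deg\pi=2$, it does so together with invariance under $A_1\pi(A_1)^{-1}$.

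We can therefore choose $w=(w_1,w_2)\in V$ and $r=\nu/\pi$ with $w_1r(A_1)\notin V_1$. Take $u\in U\cap X_2$ and $v\in V$ with $v|_{X_1}=0$ and $v(sI-A_2)^{-1}u=r(s)$.

The map $A+\varepsilon uw$ leaves $X_2$ invariant and induces $A_1$ on $X/X_2$. For small $\varepsilon$, its spectral subspace for $\chi_1$ is the graph of the map $Y_\varepsilon:X_1\to X_2$ that solves
\[
Y_\varepsilon A_1-(A_2+\varepsilon uw_2)Y_\varepsilon=\varepsilon uw_1 .
\]
This gives the stated block diagonal form. Integrating around the spectrum of $A_1$, we find
\[
Y_\varepsilon=\frac{\varepsilon}{2\pi\mathrm{i}}\oint(sI-A_2)^{-1}uw_1(sI-A_1)^{-1}\,ds+O(\varepsilon^2),
\qquad\text{hence}\qquad \varepsilon^{-1}vY_\varepsilon\to w_1r(A_1).
\]
Identify the graph with $X_1$. The new space $V_1$ contains small perturbations of a basis of the old one, and it also contains $\varepsilon^{-1}vY_\varepsilon$. Its dimension is thus larger for small $\varepsilon\neq0$. The number $\dim U_1=\dim U-\dim(U\cap X_2)$ is unchanged. Finitely many such steps prove (a).

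(b) By (a), we may assume that the $\chi_1$-part has positive surplus. Lemma~\ref{lem:flag} gives a factor $\pi$ of $\chi_1$ and $u\in U$, $v\in V$ such that $v(sI-A)^{-1}u=\pi'/\pi+\nu_2/\chi_2$ for some polynomial $\nu_2$. The characteristic polynomial of $A-\varepsilon uv$ is
\[
\frac{\chi_1}{\pi}\,\big(\pi\chi_2+\varepsilon\pi'\chi_2+\varepsilon\pi\nu_2\big).
\]
Each root $\mu$ of $\pi$ is a simple root of the second factor at $\varepsilon=0$, and it moves to $\mu-\varepsilon+O(\varepsilon^2)$.
\end{proof}

\begin{theorem}\label{thm:local}
If $m+p+q>n$, then every local minimizer $F$ of \eqref{eq:prob} satisfies $\alpha(F)=\afix$ and is therefore global. In particular, for a minimal plant there is no local minimizer.
\end{theorem}

\begin{proof}
Suppose that $\gamma:=\alpha(F)>\afix$. Let $\chi_1$ collect the eigenvalues of $A_F$ with real part $\gamma$. By Lemma~\ref{lem:transfer}(b), an arbitrarily small change of $F$ reduces their number, while all other eigenvalues stay in $\re s<\gamma$. After at most $n+q$ such changes, $\alpha<\gamma$.
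\end{proof}

\subsection{Global analysis above the threshold}

Theorem~\ref{thm:local} does not exclude a component of a sublevel set in which $\alpha$ decreases to a non-optimal limit as $F\to\infty$. To exclude it, we need the closed-loop eigenvectors to be in general position.

\begin{lemma}\label{lem:general}
Let $(A,B,C)$ be minimal with $m+p>n$. For a dense set of real $F$, the matrix $A+BFC$ has simple spectrum, and its right eigenvectors $x_j$ and left eigenvectors $w_j$ are such that any $p$ of the vectors $Cx_j$, and any $m$ of the rows $w_jB$, are linearly independent.
\end{lemma}

\begin{proof}
By transposition we may assume that $p\ge m$, so that $n-p<p$. Let $\mathcal S$ be the set of complex gains with simple closed-loop spectrum. It is non-empty, since Lemma~\ref{lem:transfer}(b) splits any multiple eigenvalue. It is thus the complement of a proper algebraic subset, and it is connected.

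Locally on $\mathcal S$, eigenvectors can be chosen holomorphically. It suffices to prove that, near one point, none of the determinants in the statement vanishes identically. The same then holds on all of $\mathcal S$ by continuation, and a non-zero holomorphic function cannot vanish on an open set of real gains.

Choose $F_0\in\mathcal S$ at which each of these determinants is either non-zero or locally identically zero. Call a set of $p$ eigenvalues a \emph{basis} if its vectors $Cx_j$ are independent at $F_0$. Continuation along loops in $\mathcal S$ generates a group $G$ of permutations of the eigenvalues. By the choice of $F_0$, this group preserves the bases, and also the sets of $m$ eigenvalues with independent rows $w_jB$.

We claim that $G$ is transitive on ordered bases. By controllability, the complex triples $(\mu,x,u)$ with $(\mu I-A)x=Bu$ form a vector bundle $\mathcal V$ over $\C$. On the subset of $\mathcal V^p$ where $Cx_1,\dots,Cx_p$ are independent, put $F=[u_1\cdots u_p][Cx_1\cdots Cx_p]^{-1}$. Then $(A+BFC)x_j=\mu_jx_j$. The tuples for which $F$ is defined and lies in $\mathcal S$ form the complement of a proper analytic subset of the connected manifold $\mathcal V^p$, so they form a path-connected set. Two ordered bases give two such tuples. A path between them projects to a loop at $F_0$, which proves the claim.

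Fix a basis $\Sigma$. For $j\notin\Sigma$, let $\Sigma_j$ be the set of $i\in\Sigma$ such that replacing $i$ by $j$ gives a basis. Observability gives $Cx_j\ne0$, so $\Sigma_j\ne\emptyset$. Every permutation of $\Sigma$ is induced by an element of $G$, and hence preserves the family $\{\Sigma_j\}$. This family has at most $n-p<p$ members, whereas a non-empty proper subset of $\Sigma$ has at least $p$ images under permutations. Thus $\Sigma_j=\Sigma$ for every $j$.

Every single exchange therefore takes a basis to a basis, and so all sets of $p$ eigenvalues are bases. It follows that $G$ is $p$-transitive, and in particular transitive on sets of size $m\le p$. One such set has independent rows $w_jB$, so all of them do.
\end{proof}

\begin{theorem}\label{thm:global}
If $m+p+q>n$, then for every $\gamma\in\R$ the infimum of $\alpha$ on each connected component of $\{F\mid\alpha(F)<\gamma\}$ is $\afix$.
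\end{theorem}

\begin{proof}
Restricting a system to its controllable subspace preserves $\dim U$ and lowers $\dim V$ by at most the codimension. Hence it does not lower the surplus. The same holds, by duality, for factoring out the unobservable subspace. These operations remove only fixed modes, and they map $\cL$ linearly onto the corresponding space of the reduced system, so paths of controllers can be lifted. It thus suffices to treat a minimal plant with $q=0$ and $m+p>n$, and to show that the infimum is $-\infty$.

Fix a component and $\gamma'<\gamma$. Call an eigenvalue \emph{settled} if it is real and smaller than $\gamma'$. Among the gains in the component that satisfy Lemma~\ref{lem:general}, choose $F$ with the most settled eigenvalues. Suppose that some eigenvalue is unsettled. Then there is a self-conjugate set $\Sigma$ of eigenvalues that contains an unsettled one and satisfies
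\begin{equation}\label{eq:size}
n-m<|\Sigma|\le p\qquad\text{or}\qquad n-p<|\Sigma|\le m .
\end{equation}
This is clear if all eigenvalues are real. If both real and non-real eigenvalues occur, a non-real pair extends to a self-conjugate set of size $\max\{m,p\}\ge2$. If none is real, then $n$ is even, and we take $|\Sigma|$ equal to $m$ or $p$ if one of them is even. Otherwise $m+p\ge n+2$, and we take $|\Sigma|=p-1$.

By transposition, assume the first alternative in \eqref{eq:size}. We now use the classical device of making some modes uncontrollable \cite{Kimura,DavisonWang}. By Lemma~\ref{lem:general}, there is a real $u\in U$ with $w_ju=0$ exactly for $j\notin\Sigma$. Then $u$ is a cyclic vector of the real spectral subspace $X_\Sigma$, and $V$ restricts onto $X_\Sigma^*$. The maps $A_F+uv$, $v\in V$, keep the eigenvalues outside $\Sigma$. The remaining factor of their characteristic polynomial is an affine function of $v$, which maps onto the real monic polynomials of degree $|\Sigma|$.

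The real monic polynomials of a given degree with all roots in $\re s<\gamma$ form a path-connected set. We can thus move within the component until all eigenvalues from $\Sigma$ are settled and simple. A small perturbation restores the conclusion of Lemma~\ref{lem:general}, contradicting the choice of $F$. Hence $\alpha(F)<\gamma'$.
\end{proof}

\subsection{Spurious local minimizers at the threshold}

We now construct a system with surplus zero that has a non-global local minimizer. Throughout this subsection,
\[
M:=m+q,\qquad K:=p+q,\qquad N:=M+K,\qquad d:=\min\{m,p\}.
\]

\subsubsection{The construction of the system}

Let $X:=\R[z]/(z^N)$, with the non-degenerate pairing $\ip{f,k}:=[z^{N-1}]\,fk$. Here $[z^j]$ extracts the coefficient of $z^j$. Let $\cP_j$ denote the polynomials of degree less than $j$. Define the power series
\begin{equation}\label{eq:series}
\lambda(z):=-\frac{z}{(1+z)^d},\qquad
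\rho_*(z):=\begin{cases}2-(1+z)^{-d}+(d-\frac12)\lambda(z),& d\ge2,\\ 1-\frac12\lambda(z)+\lambda(z)^2,& d=1.\end{cases}
\end{equation}
Let $\rho$ be $\rho_*$ plus a sufficiently small polynomial of degree less than $N$. This perturbation is needed only when $q>0$. Our system is
\begin{equation}\label{eq:system}
Af:=\lambda f,\qquad U:=\cP_M,\qquad V:=\{\ip{\rho k,\cdot}\mid k\in\cP_K\}.
\end{equation}
The map $A$ is nilpotent. We identify a gain $F\in\R^{M\times K}$ with a polynomial and with an element of $\cL$:
\[
F(x,y):=\sum_{i<M,\,j<K}F_{ij}x^iy^j,\qquad E(F):=\sum_{i<M,\,j<K}F_{ij}\,z^i\ip{\rho z^j,\cdot}.
\]
Indices start at zero. For this system, $\alpha(F)$ denotes the spectral abscissa of $A+E(F)$. For all $k\ge0$,
\begin{equation}\label{eq:first}
\tr\big(A^kE(F)\big)=\ip{\rho\lambda^k,F(z,z)} .
\end{equation}
The series $\rho\lambda^k$, $0\le k<N$, form a basis of $X$. The directions that leave the characteristic polynomial unchanged to first order are therefore
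\[
\cK:=\{F\mid F(z,z)=0\}.
\]
This space is the kernel of polynomial multiplication, and it contains no matrix of rank one. Its use here was suggested by its role in \cite{Johnston}.

Since $\lambda'(0)\ne0$, the identity $a(\lambda(z))=1/\rho(z)$ defines an analytic function $a(s)=\sum_ja_js^j$ near zero. We have $(1+z)^{-d}=1+d\lambda-\binom d2\lambda^2+O(\lambda^3)$. Thus $\rho_*=1-\frac12\lambda+\kappa\lambda^2+O(\lambda^3)$ with $\kappa\ge1$, which gives $(a_0,a_1,a_2)=(1,\frac12,\frac14-\kappa)$. For $\rho$ close to $\rho_*$, we therefore have
\begin{equation}\label{eq:signs}
a_0>0,\qquad a_1>0,\qquad a_2<0 .
\end{equation}
Put $\varphi(s):=\int_0^sa$ and $g(F):=\tr\varphi(A+E(F))$. The function $g$ is analytic near $F=0$, and $g(0)=0$. By \eqref{eq:first}, its linear term is $\ip{1,F(z,z)}$. This vanishes, because $\deg F(z,z)\le N-2$. Hence
\begin{equation}\label{eq:g}
g(F)=Q(F)+O(\|F\|^3)
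\end{equation}
for a quadratic form $Q$.

\subsubsection{Second-order analysis}

The sign of $Q$ comes from the following identity, which is proved in Appendix~\ref{app:moments}. Put
\[
\Delta(x,y):=x(1+y)^d-y(1+x)^d .
\]

\begin{lemma}\label{lem:moments}
Let $d\ge2$ and $h(\zeta):=\zeta+\dots+\zeta^{d-1}$. Then
\[
W(x,y):=\frac{(1+x)^d-(1+y)^d}{\Delta(x,y)}=\sum_{i,j\ge0}x^iy^j\int|1+h|^2\,h^i\,\bar h^{\,j},
\]
where the integral is the average over the circle $|\zeta|=1$.
\end{lemma}

Let $\cK_0\subseteq\cK$ be the space of products $\Delta R$, where $R(x,y)$ has degree less than $M-d$ in $x$ and less than $K-d$ in $y$. Fix a linear complement $\cT$ of $\cK_0$ in $\R^{M\times K}$. Note that $\cK_0=0$ when $q=0$.

\begin{lemma}\label{lem:positive}
For $\rho$ sufficiently close to $\rho_*$, the form $Q$ is positive definite on $\cK\cap\cT$.
\end{lemma}

\begin{proof}
If $d=1$, then $\Delta=x-y$ and $\cK=\cK_0$, so there is nothing to prove. Let $d\ge2$ and write $E=E(F)$. Expanding $\tr\varphi(A+E)$ gives $Q(F)=\frac12\sum_{i,j}a_{i+j+1}\tr(A^iEA^jE)$. By the definition of $E$,
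\[
\tr(A^iEA^jE)=[x^{N-1}y^{N-1}]\ \rho(x)\rho(y)\lambda(x)^i\lambda(y)^jF(x,y)F(y,x).
\]
Since $\sum_{i,j}a_{i+j+1}\xi^i\eta^j=(a(\xi)-a(\eta))/(\xi-\eta)$ and $a\circ\lambda=1/\rho$, we obtain
\begin{equation}\label{eq:Q}
Q(F)=\frac12\,[x^{N-1}y^{N-1}]\ \frac{\rho(y)-\rho(x)}{\lambda(x)-\lambda(y)}\,F(x,y)F(y,x).
\end{equation}
This depends continuously on $\rho$, while $\cK\cap\cT$ is independent of $\rho$. It thus suffices to take $\rho=\rho_*$.

By \eqref{eq:series}, the quotient in \eqref{eq:Q} is then $W-d+\frac12$. The constant contributes nothing, because $F(x,y)F(y,x)$ has degree at most $N-2$ in $x$. The coefficient of $F_{ij}F_{kl}$ in $2Q$ is therefore $[x^{N-1-i-l}y^{N-1-j-k}]\,W$. Using $N=M+K$ and Lemma~\ref{lem:moments}, we find
\begin{equation}\label{eq:square}
Q(F)=\frac12\int|h(1+h)|^2\ \Big|\sum_{i,j}F_{ij}\,h^{M-1-i}\,\bar h^{\,K-1-j}\Big|^2\ \ge\ 0 .
\end{equation}

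Suppose that $F\in\cK$ and $Q(F)=0$. Then $F(x,y)=0$ for $x=1/h(\zeta)$ and $y=1/h(1/\zeta)$, identically as a rational function of $\zeta$. We have $h(1/\zeta)=\zeta^{-d}h(\zeta)$ and $1+h(1/\zeta)=\zeta^{1-d}(1+h(\zeta))$. Hence
\[
y=\zeta^dx,\qquad 1+y=\zeta(1+x),\qquad \Delta(x,y)=0 .
\]
For generic $x$, the equation $h(\zeta)=1/x$ has $d-1$ distinct solutions, all different from $1$. They give $d-1$ distinct values $y\ne x$. Together with $y=x$, these are all the roots of $\Delta(x,\cdot)$, and $F(x,\cdot)$ vanishes at each of them. Thus $\Delta$ divides $F$ in $\R(x)[y]$.

The coefficients $x$ and $dx-(1+x)^d$ of $y^0$ and $y^1$ in $\Delta$ are coprime. By Gauss's lemma, $\Delta$ divides $F$ in $\R[x,y]$. As $\Delta$ has degree $d$ in each variable, $F\in\cK_0$.
\end{proof}

\begin{lemma}\label{lem:localmin}
The gain $F=0$ is a local minimizer of $\alpha$ for the system \eqref{eq:system}, with value $0$. It is a strict local minimizer on $\cT$.
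\end{lemma}

\begin{proof}
For small $\mu$ with $\re\mu\le0$, the signs \eqref{eq:signs} give a constant $c>0$ such that
\[
\re\varphi(\mu)=a_0\re\mu+\frac{a_1}{2}\big(2(\re\mu)^2-|\mu|^2\big)+O(|\mu|^3)\le-c\big(|\re\mu|+|\mu|^2\big).
\]
Let $F\in\cT$ be small with $\alpha(F)\le0$. Put $\omega:=\sum_j(|\re\mu_j|+|\mu_j|^2)$, where $\mu_j$ are the eigenvalues of $A+E(F)$. Then $g(F)\le-c\omega\le0$, and \eqref{eq:g} gives $\omega=O(\|F\|^2)$.

Moreover, $|\tr(A+E(F))^k|\le\omega$ for $1\le k\le N$. The linear terms of these traces are given by \eqref{eq:first}, so $F(z,z)=O(\|F\|^2)$. We can therefore write $F=F'+O(\|F\|^2)$ with $F'\in\cK\cap\cT$. Now
\[
0\ge g(F)=Q(F')+O(\|F\|^3),
\]
and Lemma~\ref{lem:positive} yields $\|F'\|=O(\|F\|^{3/2})$. This forces $F=0$, which proves strict minimality on $\cT$.

The remaining directions come from similarity transformations. For $\Delta R\in\cK_0$, put $Z:=E\big((1+x)^d(1+y)^dR\big)\in\cL$. By \eqref{eq:series}, $ZA-AZ=E(\Delta R)$. For small $R$ and $F\in\cT$, it follows that
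\begin{equation}\label{eq:gauge}
(I+Z)(A+E(F))(I+Z)^{-1}-A=\big(E(F)+ZE(F)+E(\Delta R)\big)(I+Z)^{-1}.
\end{equation}
The right-hand side takes values in $U$ and vanishes on the common kernel of $V$, so it lies in $\cL$. Its derivative at $(R,F)=0$ is the isomorphism $(R,F)\mapsto E(F+\Delta R)$. By the inverse function theorem, every closed-loop map near $A$ is similar to $A+E(F)$ for some small $F\in\cT$. Its abscissa is therefore non-negative.
\end{proof}

\subsubsection{A stabilizing gain and the main result}

\begin{lemma}\label{lem:stable}
If $N\ge3$, the system \eqref{eq:system} has a stabilizing gain.
\end{lemma}

\begin{proof}
Take $F(x,y)=f(x)k(y)$ with $f\in\cP_M$ and $k\in\cP_K$, and put $w:=fk$. Since $E(F)$ has rank at most one,
\[
\det(sI-A-E(F))=s^N+\sum_{j=0}^{N-1}c_js^{N-1-j},\qquad c_j:=-\ip{\rho\lambda^j,w}.
\]
The map $w\mapsto(c_j)$ is an isomorphism from $X$ to $\R^N$, and $\sum_ja_jc_j=-\ip{1,w}$. Thus $\deg w\le N-2$ if and only if $\sum_ja_jc_j=0$.

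For the polynomial $(s+\gamma)^3s^{N-3}$, this condition reads $\gamma(3a_0+3a_1\gamma+a_2\gamma^2)=0$. By \eqref{eq:signs}, it has a simple positive root. By the implicit function theorem, for small $\varepsilon>0$ the condition holds for a stable polynomial $(s+\gamma_\varepsilon)^3(s+\varepsilon)^{N-3}$. Let $w_\varepsilon$ be the corresponding element of $\cP_{N-1}$.

It remains to factor $w_\varepsilon=fk$ over $\R$, with $\deg f\le M-1$ and $\deg k\le K-1$. Regard $w_\varepsilon$ as a binary form of degree $N-2$. It is a product of real linear and quadratic forms, and it can be split into any two complementary degrees if it has a linear factor. This is automatic when $N$ is odd. When $N$ is even, note that $w_0$ has $c_2\ne0$ and $c_j=0$ for $j\ge3$. So $w_0$ vanishes at $z=0$ to the odd order $N-3$ exactly, and changes sign there. Hence $w_\varepsilon$ has a real root for small $\varepsilon$.
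\end{proof}

\begin{theorem}\label{thm:trap}
Let $m+p+q\le n$ and $(n,m,p,q)\ne(2,1,1,0)$. There is a plant for which \eqref{eq:prob} has a local minimizer $F^*$ with
\[
\inf_F\alpha(F)<0<\alpha(F^*).
\]
If $q=0$, the minimizer $F^*$ is strict. If $q=0$ or $m=p$, every sufficiently close plant also has a stabilizing controller of order $q$ and a local minimizer with positive value.
\end{theorem}

\begin{proof}
Assume first that $N\ge3$. We show that \eqref{eq:system} is a plant of order $m+p+q$ connected to a controller of order $q$. Put
\[
X_c:=(1+z)^d\cP_q,\qquad V_c:=\{\ip{\rho f,\cdot}\mid f\in X_c\}.
\]
Since $d\le m,p$ and $\lambda X_c=z\cP_q$, we have $X_c+AX_c\subseteq U$ and $V_c+V_cA\subseteq V$.

The pairing between $V_c$ and $X_c$ has matrix $\big(\ip{\rho(1+z)^{2d},z^{i+j}}\big)_{i,j<q}$. Its determinant is a polynomial in the first $N$ coefficients of $\rho$, and it equals $\pm1$ when $\rho(1+z)^{2d}=z^{N-q}$ in $X$. We can thus choose $\rho$ arbitrarily close to $\rho_*$ so that the pairing is non-degenerate. Then $X=X_p\oplus X_c$, where $X_p$ is the common kernel of $V_c$. Also $U=U_p\oplus X_c$ and $V=V_p\oplus V_c$, where $U_p:=U\cap X_p$ has dimension $m$ and $V_p:=\{v\in V\mid v|_{X_c}=0\}$ has dimension $p$.

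Let $\Pi$ be the projection onto $X_c$ along $X_p$. It is a sum of maps $uv$ with $u\in X_c$ and $v\in V_c$. Hence $A\Pi$, $\Pi A$ and $\Pi A\Pi$ lie in $\cL$, and
\[
A+\cL=(I-\Pi)A(I-\Pi)+\cL .
\]
The right-hand side is the family \eqref{eq:prob} for the plant on $X_p$ with state map $(I-\Pi)A|_{X_p}$, input space $U_p$ and output space $V_p$. By Lemmas~\ref{lem:localmin} and~\ref{lem:stable}, it has a local minimizer with value $0$ and a stabilizing controller.

If $N=2$, then $m=p=1$, $q=0$ and $n\ge3$. We use the third-order plant with closed-loop polynomial $s^3+F(3s^2+3s+1)$. It is stable for $F=1$. For small $F\ne0$ its roots are asymptotic to the three cube roots of $-F$, so $F=0$ is a strict local minimizer with value $0$.

In both cases, append decoupled modes at $-1$ to reach order $n$. Then add $\delta I$ to the state matrices of the plant and of the controllers, with $\delta>0$ small. This shifts all closed-loop spectra by $\delta$ and gives the stated inequalities. Strictness for $q=0$ follows from $\cK_0=0$.

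For the last claim, consider a small closed ball about $F^*$ in the affine space $F^*+\cT$. The values of $\alpha$ on its boundary exceed $\alpha(F^*)$. By continuity, for a nearby plant the minimum over this ball is positive and is attained in its relative interior, and the stabilizing controller remains stabilizing. If $q=0$, this finishes the proof. If $m=p$, then $M-d=K-d=q$, so the maps $Z$ in \eqref{eq:gauge} vanish on $X_p$ and take values in $X_c$. The similarities \eqref{eq:gauge} are then changes of the controller coordinates, which preserve $\alpha$ for every plant. Since \eqref{eq:gauge} is a local diffeomorphism, the minimizer on the ball is a local minimizer among all controllers.
\end{proof}

\begin{theorem}\label{thm:iff}
Let $1\le m,p\le n$ and $q\ge0$. Every local minimizer of \eqref{eq:prob} is global, for every plant of these dimensions, if and only if
\[
m+p+q>n\qquad\text{or}\qquad(n,m,p,q)=(2,1,1,0).
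\]
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:local} and~\ref{thm:trap}, only the exceptional case remains. There, the closed-loop polynomial $\chi_F$ is quadratic and depends affinely on $F$. We have $\alpha(F)\le\gamma$ if and only if $\chi_F(\gamma)\ge0$ and $\chi_F'(\gamma)\ge0$, and likewise with strict inequalities. Hence $\alpha(F_1)<\alpha(F_0)$ implies $\alpha<\alpha(F_0)$ on the whole segment $(F_0,F_1]$.
\end{proof}

For $q=0$ and $m+p\le n<mp$, Wang's theorem \cite{Wang92} applies to a generic plant in the open set of Theorem~\ref{thm:trap}. Such a plant has an unstable local minimizer, although its poles can be placed arbitrarily.

\section{A Case Study: The Penalized BMI Problem}\label{sec:bmi}

A lifting can create new local minimizers, so the results above do not apply to the BMI formulation automatically. We now show that they carry over.

\subsection{Problem settings}

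Let $\xb=(t,F,P,S)$ with $P$ and $S$ symmetric, and define
\[
\Psi(\xb):=A_F^\top P+PA_F+2tP+S,\qquad \Omega:=\{\xb\mid P\succeq I,\ S\succeq0\}.
\]
The BMI problem is to maximize $t$ over $\Omega$ subject to $\Psi(\xb)=0$. This is the formulation of \cite{MTNP}, except that we require $P\succeq I$ instead of $P\succeq0$. Some normalization is necessary, since $P=S=0$ would be feasible for every $t$. The penalized problem is
\begin{equation}\label{eq:pen}
\min_{\xb\in\Omega}\ \Phi(\xb):=-t+\beta|\Psi(\xb)|,
\end{equation}
where $|\cdot|$ is the entrywise $\ell_1$-norm.

\begin{lemma}\label{lem:exact}
Let $\beta>\frac12$. For each $F$, the infimum of $\Phi$ over the remaining variables is $\alpha(F)$. Every local minimizer of \eqref{eq:pen} satisfies $\Psi=0$.
\end{lemma}

\begin{proof}
On $\Omega$ we have $A_F^\top P+PA_F+2tP\preceq\Psi\preceq|\Psi|P$. Thus $\alpha(F)\le-t+\frac12|\Psi|\le\Phi$. Conversely, by Lyapunov's theorem, every $t<-\alpha(F)$ can be completed to a feasible point.

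Suppose that $\Psi\ne0$. For $0<\theta\le1$, replace $t$ by $t-\frac\theta2|\Psi|$ and $S$ by $S+\theta(|\Psi|P-\Psi)$. The new point lies in $\Omega$ and has residual $(1-\theta)\Psi$. Hence $\Phi$ decreases by $\theta(\beta-\frac12)|\Psi|$.
\end{proof}

\subsection{Global optimality above the threshold}

\begin{theorem}\label{thm:bmi}
If $m+p+q>n$ and $\beta>\frac12$, then every local minimizer of \eqref{eq:pen} is global and solves the BMI problem.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:exact}, a local minimizer is feasible and $\Phi\ge\afix$ everywhere. It suffices to improve, by an arbitrarily small change, any feasible point with $-t>\afix$. Write $A$ for $A_F+tI$. Then $A^\top P+PA\preceq0$, and no imaginary eigenvalue of $A$ is a fixed mode. We show that, if $A$ has imaginary eigenvalues, an arbitrarily small change of $(F,P)$ preserves this inequality and reduces their number.

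Use $P$ as the inner product, and let $X_1$ and $X_2$ be the imaginary and the stable spectral subspaces. The semigroup generated by $A$ is contractive, so $A_1$ is semisimple. Each of its eigenvectors satisfies $x^*Sx=0$, and hence $S$ vanishes on $X_1$. It follows that $A_1$ is skew-adjoint and that $X_1^\perp$ is invariant, so $X_2=X_1^\perp$. Adding to $P|_{X_2}$ a small multiple of a strict Lyapunov form for $A_2$, we make the inequality strict on $X_2$.

Apply Lemma~\ref{lem:transfer}(a) and transport $P$ by the map $T$. All the properties just listed are preserved, and now $\dim U_1+\dim V_1>\dim X_1$. Identify $X_1^*$ with $X_1$ by the inner product. Choose $0\ne b\in U_1\cap V_1$, with lifts $u\in U$ and $v\in V$.

Let $X_b\subseteq X_1$ be the cyclic subspace generated by $b$, and let $X_0$ be its orthogonal complement in $X_1$. The map $A-\varepsilon uv$ agrees with $A$ on $X_0$ and preserves $X_b\oplus X_2$. The eigenvalues of $A$ on $X_b$ are simple. The one with unit eigenvector $x_j$ moves by $-\varepsilon|b^\top Px_j|^2+O(\varepsilon^2)$, and $b^\top Px_j\neq0$. So all of them become stable for small $\varepsilon>0$.

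By continuity of the spectral decomposition on $X_b\oplus X_2$, a real similarity close to $I$ takes $A-\varepsilon uv$ to $A|_{X_0}\oplus A_b'\oplus A_2'$. Here $A_2'$ is close to $A_2$, and $A_b'$ has the same orthogonal eigenvectors $x_j$ as before, now with stable eigenvalues. Transporting $P$ by this similarity preserves the Lyapunov inequality.

After finitely many such steps, $A$ is stable. Adding to $P$ a small multiple of a strict Lyapunov matrix makes the inequality strict, and $t$ can then be increased. Finally, we rescale $P$ by a factor close to one to restore $P\succeq I$, and define $S$ by $\Psi=0$.
\end{proof}

The five-state plant in \cite{MTNP} satisfies the hypothesis, since each of its matrices $B$ and $C$ has a non-zero minor of order three.

\subsection{A trap for the Gauss-Newton algorithm}

On a compact convex set $\Omega_0\subseteq\Omega$, the GN step of \cite{MTNP} from $\xb^k$ minimizes the convex model
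\[
-t+\beta|\Psi(\xb^k)+\Psi'(\xb^k)(\xb-\xb^k)|+\tfrac L2\|\xb-\xb^k\|^2 .
\]
We consider the version with a fixed $L$, large enough for the model to majorize $\Phi$ on $\Omega_0$. By an \emph{inspection step of radius $r$} we mean any move in $\Omega_0$ that changes $F$ by at most $r$ and does not increase $\Phi$.

\begin{theorem}\label{thm:gn}
Let $q=0$, $n\ge\max\{3,m+p\}$ and $r>0$. There is a non-empty open set of plants, each of which has a stabilizing static gain and a feasible point $\xb^0$ with the following property. For every $\beta>\frac12$ and every $\Omega_0$ containing $\xb^0$, no sequence of GN steps and inspection steps of radius $r$ starting at $\xb^0$ reaches a stabilizing gain.
\end{theorem}

\begin{proof}
Take the plant of Theorem~\ref{thm:trap}, with its strict local minimizer at $F=0$. After scaling $B$, this point is the unique minimizer on the ball $\|F\|\le r+1$. There is then a number $\gamma>\alpha(0)$ such that $\alpha>0$ on this ball and $\alpha>\gamma$ on the annulus $1\le\|F\|\le r+1$. These inequalities persist for nearby plants. By Lyapunov's theorem, there is a feasible $\xb^0$ with $F=0$ and $\Phi(\xb^0)<\gamma$.

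Suppose that $\|F^k\|<1$ and $\Phi(\xb^k)<\gamma$. For a GN step, convexity and majorization give $\Phi\le\Phi(\xb^k)$ on the whole segment from $\xb^k$ to $\xb^{k+1}$. Since $\alpha\le\Phi$, the gains on this segment avoid the annulus. An inspection step can neither land in the annulus nor jump over it. By induction, $\|F^k\|<1$ and $\alpha(F^k)>0$ for all $k$.
\end{proof}

\paragraph{An explicit plant.}
For $m=p=3$ and $q=0$, the system \eqref{eq:system} with $\rho=\rho_*$, written in the monomial basis and with $C$ multiplied by two, is
\[
A=\begin{bmatrix}0&0&0&0&0&0\\-1&0&0&0&0&0\\3&-1&0&0&0&0\\-6&3&-1&0&0&0\\10&-6&3&-1&0&0\\-15&10&-6&3&-1&0\end{bmatrix},\quad
B=\begin{bmatrix}I_3\\0\end{bmatrix},\quad
C=\begin{bmatrix}-33&20&-10&3&1&2\\20&-10&3&1&2&0\\-10&3&1&2&0&0\end{bmatrix}.
\]
It has nine gains for six poles, and it can be stabilized by Lemma~\ref{lem:stable}. By Lemma~\ref{lem:localmin}, every sufficiently small non-zero gain moves a pole into the open right half-plane.

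\section{Conclusion}

Apart from one scalar case, the condition $m+p+q>n$ is necessary and sufficient for the spectral abscissa to have only global local minimizers on all plants of given dimensions. When it holds, the penalized BMI problem has the same property. When it fails, static feedback has traps that survive perturbations of the plant, even if the number of gains is quadratic in the number of poles. Raising the controller order to $n-m-p+1$ always removes the non-global local minimizers.

Our positive results concern local minimizers and sublevel sets. They do not exclude stationary points of saddle type, and they do not bound the number of iterations of an algorithm. Two further questions remain open: how likely a trap is for a random plant with $m+p\le n<mp$, and what the threshold is for generic plants when $q>0$ and $m\neq p$.

\appendix
\section{The proof of Lemma~\ref{lem:moments}}\label{app:moments}

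Both sides of the identity count words by ascents and descents. The generating function is classical \cite{CSV76}, as is the correspondence between descents and carries \cite{DF09}. We include the argument for completeness.

\begin{proof}
Consider the non-empty words in the letters $0,\dots,d-1$ in which adjacent letters differ. Give weight $x^iy^j$ to a word with $i$ ascents and $j$ descents. Let $H_k$ be the total weight of the words ending in $k$, and put $H:=\sum_kH_k$. Removing the last letter gives
\[
H_k=1+x\sum_{l<k}H_l+y\sum_{l>k}H_l .
\]
It follows that
\[
(1+y)H_{k+1}=(1+x)H_k,\qquad (1+y)H_0=1+yH,\qquad (1+x)H_{d-1}=1+xH .
\]
Hence $(1+xH)(1+y)^d=(1+yH)(1+x)^d$, that is, $H=W$.

A word of length $i+j+1$ is determined by its first letter $b$ and by its successive differences $k_1,\dots,k_{i+j}\in\{1,\dots,d-1\}$, taken modulo $d$. A descent occurs exactly when adding the next difference produces a carry. The word therefore has $j$ descents and last letter $b'$ if and only if
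\[
b+k_1+\dots+k_{i+j}=b'+jd .
\]
The number of solutions is the constant term of the Laurent polynomial
\[
(1+h(\zeta))\,h(\zeta)^{i+j}\,\zeta^{-jd}\,(1+h(1/\zeta)).
\]
On the unit circle, $\zeta^{-d}h(\zeta)=h(1/\zeta)=\overline{h(\zeta)}$. This constant term is thus $\int|1+h|^2h^i\bar h^{\,j}$.
\end{proof}

\end{document}
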